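# The Nelder–Mead Method with Random Insertion: A Weighted Moment of Inertia and a Short Proof of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gugat (2026) showed that, for every $n\ge2$, the vertices of the Nelder–Mead simplices in $\mathbb R^n$ converge almost surely to a common limit in the insertion model. In this model, the coefficients are the standard ones, there are no shrinks, and the operations are drawn independently and uniformly. His proof follows a second-moment operator on symmetric matrices through $n$ iterations. We give a proof that looks at one iteration and uses no matrices. If the vertex in position $i$ receives the weight $500+\sqrt{(n+1)/i}$, the weighted sum of squared distances from the centroid contracts in expectation by the factor $1-1/(5000n)$ in every step. As a by-product, the spectral radius of the second-moment operator is $1-\Theta(1/n)$, a behaviour that had been observed numerically.

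**Keywords:** Nelder–Mead simplex method; almost sure convergence; insertion model; strict Lyapunov function

**MSC:** 65K10; 90C56; 60F15

## 1 Introduction

The Nelder–Mead (NM) method [10] searches for a minimizer of $f:\mathbb R^n\to\mathbb R$ by moving the vertices of a simplex according to comparisons of function values. Lagarias, Reeds, Wright and Wright [7] obtained convergence results for strictly convex functions of one and two variables. McKinnon [9] showed that even for such functions the limit can be nonstationary. Gao and Han [4] studied the loss of efficiency for large $n$.

Galántai [2] treated the convergence of the vertices to a common point as a problem about infinite matrix products. In [3], he gave a criterion for almost sure convergence under randomly chosen operations and checked it by computation for $n\le6$. Gugat [6] reached all dimensions by means of an identity for the moment of inertia $\Phi$, the sum of the squared distances of the vertices from their centroid. For two of his three random models, convergence follows quickly from this identity. The third is the insertion model, which has no shrinks and always replaces the last vertex. It is the subject of his principal convergence result [6, Theorems 6.6 and 6.7].

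The obstacle in this model is that the expected decrease of $\Phi$ vanishes when the last vertex lies at the centroid. Gugat therefore introduces a second-moment operator $\mathcal L_n$ and sums $n$ iterates of its adjoint applied to a rank-one matrix. He proves that this sum is positive definite by an induction on null spaces. He then passes to the spectral radius $\rho(\mathcal L_n)$ through the trace norm, and from there back to $\Phi$ through Gelfand's formula.

In this paper we change the function instead of taking several steps. A vertex that survives a step either keeps its position or moves one place back. If the weights decrease with the position, every surviving vertex therefore loses weight on average. Let $\Psi$ be the weighted counterpart of $\Phi$, and let $z$ be the deviation of the last vertex from the centroid. With primes denoting the values after one step, we show that
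$$
\mathrm E\,\Phi'\le\Phi-\tfrac14\|z\|^2,\qquad
\mathrm E\,\Psi'\le\Big(1-\frac1{6(n+1)}\Big)\Psi+125\,\|z\|^2 .
$$
In $\Psi+500\,\Phi$ the terms with $z$ cancel, and almost sure convergence follows (Theorem 3.2). The complete proof is contained in Sections 2 and 3.

The last two sections before the conclusions are not needed for this proof. Section 4 recovers the remaining assertions of [6, Theorems 6.6 and 6.7]. It also shows that $1-\rho(\mathcal L_n)$ has the exact order $1/n$, whereas the lower bound for this gap proved in [6] is exponentially small in $n$. Section 5 treats the other two models, with essentially the arguments of [6].

The identity for $\Phi$ and the passage from the decay of $\Phi$ to the convergence of the centroid are taken from [6] and are reproved here. Earlier, Grinfeld, Volkov and Wade [5] used the sum of squared distances as a Lyapunov function for a different process of removing and replacing points. Making a Lyapunov function strict by adding an auxiliary function is a standard device that goes back to Matrosov; see Malisoff and Mazenc [8]. The positions in the insertion model move like the cards in a slightly biased top-in-at-random shuffle [1]. What we add is the auxiliary function $\Psi$ and its one-step estimate.

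All results concern random models in which the operations do not depend on $f$. They make no assertion about stationarity of the limit.

## 2 The Nelder–Mead step in centered coordinates

Throughout, $n\ge2$ and $N=n+1$. A simplex is an ordered list $S=[x_1,\dots,x_N]$ of points in $\mathbb R^n$; degenerate simplices are allowed. We write
$$
\bar x=\frac1N\sum_{i=1}^Nx_i,\qquad z_i=x_i-\bar x,\qquad \Phi(S)=\sum_{i=1}^N\|z_i\|^2 .
$$
The *step* $(\alpha,J)$ deletes $x_N$ and inserts the point
$$
X=x_c+\alpha(x_c-x_N),\qquad x_c=\frac1n\sum_{i=1}^nx_i,
$$
at position $J$. For $i\le n$, the new position of $x_i$ is $i'=i+1$ if $J\le i$, and $i'=i$ otherwise. We denote the resulting simplex by $S'$ and its centroid by $\bar x'$.

With the standard coefficients, the contractions, reflections and expansions form the set
$$
\mathcal I=\{(\pm\tfrac12,j):1\le j\le N\}\cup\{(1,j):1\le j\le n\}\cup\{(2,1)\},
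$$
which has $3N$ elements. The following is model (R3) of [6].

**Assumption 2.1 (Insertion model).** The simplex $S^{(0)}$ is fixed, and $S^{(k+1)}$ arises from $S^{(k)}$ by the step $(\alpha_k,J_k)$. The steps are independent and uniformly distributed on $\mathcal I$.

We write $\Phi_k=\Phi(S^{(k)})$ and let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ steps. For $(\alpha,J)$ uniform on $\mathcal I$, counting gives
$$
\mathrm E\,\alpha^2=\frac{N/2+n+4}{3N}=1-\frac{n-1}{2N},\qquad
\mathrm P(J\le i)=\frac{3i+1}{3N}\quad(1\le i\le n),\qquad
\mathrm P(J=j)\le\frac4{3N}. \tag{1}
$$

The first lemma describes a step as seen from the centroid. Formula (3) is the identity of [6, Theorem 4.1].

**Lemma 2.2 (One step).** *Let $\alpha\in\mathbb R$ and $\beta=(1+\alpha)/n$. Then*
$$
\bar x'=\bar x-\beta z_N,\qquad x_i-\bar x'=z_i+\beta z_N\quad(i\le n),\qquad X-\bar x'=-\alpha z_N, \tag{2}
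$$
*and*
$$
\Phi(S')=\Phi(S)+\frac Nn(\alpha^2-1)\|z_N\|^2. \tag{3}
$$

*Proof.* Since $x_c-x_N=-\frac Nnz_N$, we have $X-x_N=-N\beta z_N$. This gives (2), because $1-N\beta+\beta=-\alpha$. Expanding the squares and using $\sum_{i\le n}z_i=-z_N$, we find
$$
\Phi(S')-\Phi(S)=(\alpha^2-1-2\beta+n\beta^2)\|z_N\|^2 .
$$
Finally, $n\beta^2-2\beta=(\alpha^2-1)/n$. □

The second lemma reduces almost sure convergence to a moment bound; compare [6, Theorem 4.5].

**Lemma 2.3 (Convergence criterion).** *Consider a random sequence of simplices with $\|\bar x^{(k+1)}-\bar x^{(k)}\|\le\kappa\sqrt{\Phi_k}$ and $\mathrm E\sqrt{\Phi_k}\le Cr^{k/2}$ for all $k$, where $\kappa$, $C$ and $r\in(0,1)$ are constants. Then, almost surely, all vertices converge to a common limit and $\limsup_k\frac1k\log\Phi_k\le\log r$.*

*Proof.* For each rational $s\in(r,1)$, the series $\sum_ks^{-k/2}\sqrt{\Phi_k}$ has finite expectation. Hence $\Phi_k=O(s^k)$ almost surely, which gives the rate. The increments of the centroid are then summable, and every vertex lies within $\sqrt{\Phi_k}$ of the centroid. □

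## 3 Almost sure convergence in all dimensions

Define the weights and the *weighted moment of inertia* by
$$
u_i=\sqrt{N/i},\qquad \Psi(S)=\sum_{i=1}^Nu_i\|z_i\|^2 .
$$
The weights are decreasing, lie in $[1,\sqrt N]$, and satisfy $\sum_iu_i\le\sqrt N\int_0^Nt^{-1/2}\,dt=2N$. The next lemma contains the two inequalities announced in the introduction.

**Lemma 3.1 (One-step estimates).** *Let $S$ be fixed and let $(\alpha,J)$ be uniform on $\mathcal I$. Then*
$$
\mathrm E\,\Phi(S')\le\Phi(S)-\tfrac14\|z_N\|^2, \tag{4}
$$
$$
\mathrm E\,\Psi(S')\le\Big(1-\frac1{6N}\Big)\Psi(S)+125\,\|z_N\|^2. \tag{5}
$$

*Proof.* By (1) and (3), the expected decrease of $\Phi$ is $\frac{n-1}{2n}\|z_N\|^2$. This proves (4).

For $i\le n$, we have $u_{i+1}/u_i=\sqrt{1-\frac1{i+1}}\le1-\frac1{2(i+1)}$. Since $3i+1\ge2(i+1)$, it follows that
$$
\mathrm E\,u_{i'}=u_i-\frac{3i+1}{3N}(u_i-u_{i+1})\le\Big(1-\frac1{3N}\Big)u_i. \tag{6}
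$$
Now apply $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+\delta^{-1})\|b\|^2$ with $\delta=\frac1{6N}$ to (2):
$$
\begin{aligned}
\Psi(S')&=\sum_{i\le n}u_{i'}\|z_i+\beta z_N\|^2+u_J\alpha^2\|z_N\|^2\\
&\le\Big(1+\frac1{6N}\Big)\sum_{i\le n}u_{i'}\|z_i\|^2+\Big(2N(6N+1)\beta^2+4u_J\Big)\|z_N\|^2 .
\end{aligned}
$$
By (6), the first term has expectation at most $(1-\frac1{6N})\Psi(S)$. By (1), we have $\mathrm E\,\beta^2\le(2+2\,\mathrm E\,\alpha^2)/n^2\le4/n^2$ and $\mathrm E\,u_J\le\frac4{3N}\cdot2N=\frac83$. The coefficient of $\|z_N\|^2$ therefore has expectation at most
$$
8\Big(1+\frac1n\Big)\Big(6+\frac7n\Big)+\frac{32}3\le114+\frac{32}3<125 .\qquad\square
$$

Adding the two estimates gives the main result.

**Theorem 3.2.** *Let $n\ge2$, $q_n=1-\frac1{5000n}$ and $V=\Psi+500\,\Phi$. Under Assumption 2.1,*
$$
\mathrm E\big[V(S^{(k+1)})\mid\mathcal F_k\big]\le q_nV(S^{(k)}),\qquad
\mathrm E\,\Phi_k\le\sqrt{n+1}\;q_n^k\,\Phi_0 .
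$$
*Almost surely, all vertices converge to a common limit and $\limsup_k\frac1k\log\Phi_k\le\log q_n$.*

*Proof.* Add $500$ times (4) to (5). Since $V\le501\,\Psi$ and $6\cdot501\,N\le5000\,n$, we obtain
$$
\mathrm E\,V(S')\le V(S)-\frac{\Psi(S)}{6N}\le q_nV(S).
$$
This is the first inequality, because the step $(\alpha_k,J_k)$ is independent of $\mathcal F_k$. The second follows by iteration from $501\,\Phi\le V\le501\sqrt N\,\Phi$. By (2), the centroid moves by at most $\frac3n\sqrt{\Phi_k}$ in step $k$. Since $\mathrm E\sqrt{\Phi_k}\le\sqrt{\mathrm E\,\Phi_k}$, Lemma 2.3 applies. □

**Remark 3.3 (Other distributions).** The numerical estimates serve only to obtain a rate of order $1/n$. Let the steps be independent with any common finitely supported distribution such that $\mathrm E\,\alpha^2<1$ and $p=\mathrm P(J=1)>0$. With the weights $u_i=2^{N-i}$, inequality (6) becomes $\mathrm E\,u_{i'}\le(1-p/2)u_i$. The choice $\delta=p/2$ then gives
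$$
\mathrm E\,\Psi(S')\le(1-p^2/4)\Psi(S)+C\|z_N\|^2
$$
for a constant $C$. By (3), the function $\Psi+C\Phi/(1-\mathrm E\,\alpha^2)$ contracts in expectation by a fixed factor, and the vertices again converge almost surely to a common limit. If $\mathrm E\,\alpha^2\ge1$, then (3) gives $\mathrm E\,\Phi_k\ge\Phi_0$ for all $k$.

## 4 The second-moment operator

To recover the operator statements of [6], we regard $S$ as an $n\times N$ matrix. Assumption 2.1 remains in force. Let $e\in\mathbb R^N$ be the vector of ones, and let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $e^\perp$. Then $SUU^T=[z_1,\dots,z_N]$.

A step has the form $S'=ST$, where $T$ depends only on $(\alpha,J)$ and has column sums one. Thus $e^TTU=0$, and hence $TU=UA$ with $A=U^TTU$. For symmetric $Q\in\mathbb R^{n\times n}$ and a simplex $S$, put
$$
\mathcal L_n(Q)=\mathrm E\,[A^TQA],\qquad Q(S)=(SU)^T(SU).
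$$
Then $\operatorname{tr}Q(S)=\Phi(S)$ and $Q(S')=A^TQ(S)A$. Consequently,
$$
\mathrm E\big[Q(S^{(k+1)})\mid\mathcal F_k\big]=\mathcal L_n\big(Q(S^{(k)})\big),\qquad
\mathrm E\,\Phi_k=\operatorname{tr}\mathcal L_n^k\big(Q(S^{(0)})\big). \tag{7}
$$
Every positive semidefinite $Q$ equals $Q(S)$ for $S=Q^{1/2}U^T$. The bound of Theorem 3.2 therefore carries over to the operator.

**Corollary 4.1 (Spectral radius).** *For every $n\ge2$,*
$$
1-\frac7{3(n+1)}\le\rho(\mathcal L_n)\le1-\frac1{5000n}.
$$
*For each $r\in(\rho(\mathcal L_n),1)$, there is a constant $C_r$ with $\mathrm E\,\Phi_k\le C_rr^k\Phi_0$. Almost surely, $\limsup_k\frac1k\log\Phi_k\le\log\rho(\mathcal L_n)$.*

*Proof.* Let $a_k=\sup\{\mathrm E\,\Phi_k:\Phi_0=1\}$. The operator $\mathcal L_n$ preserves positive semidefiniteness. Splitting a symmetric matrix into its positive and negative parts, we see from (7) that $a_k$ is the operator norm of $\mathcal L_n^k$ for the trace norm. By Gelfand's formula,
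$$
\rho(\mathcal L_n)=\lim_{k\to\infty}a_k^{1/k}=\inf_{k\ge1}a_k^{1/k}. \tag{8}
$$
This gives the constants $C_r$, and Lemma 2.3 gives the almost sure rate. The upper bound for $\rho(\mathcal L_n)$ follows from $a_k\le\sqrt N q_n^k$.

For the lower bound, start from
$$
S^*=[y,-y,0,\dots,0],\qquad\|y\|^2=\tfrac12 .
$$
With probability $(1-\frac7{3N})^k$, the first $k$ insertion positions are all at least $3$. In that case $y$ and $-y$ are still vertices, so $\Phi_k\ge1=\Phi_0$. Hence $a_k\ge(1-\frac7{3N})^k$. □

It remains to recover the $n$-step estimate of [6, Theorem 6.7]. Let $e_N$ be the last unit vector, let $\mathcal L_n^*$ be the adjoint of $\mathcal L_n$ for the trace inner product, and put
$$
b_n=\frac{n-1}{2N},\qquad\tilde w=\sqrt{N/n}\;U^Te_N,\qquad M_n=\sum_{k=0}^{n-1}(\mathcal L_n^*)^k(\tilde w\tilde w^T).
$$
Let $v_n$ be the smallest eigenvalue of $M_n$. The proof of $v_n>0$ below is a geometric version of Gugat's null-space argument.

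**Proposition 4.2 (The $n$-step estimate).** *For every symmetric $Q$, we have $\operatorname{tr}\mathcal L_n(Q)=\operatorname{tr}Q-b_n\tilde w^TQ\tilde w$. For $Q\succeq0$, we have $\operatorname{tr}\mathcal L_n^n(Q)\le(1-b_nv_n)\operatorname{tr}Q$, and $\rho(\mathcal L_n)^n\le1-b_nv_n$. Moreover,*
$$
0<v_n\le\frac N{2n}\prod_{i=2}^n\frac{3i+1}{3N}. \tag{9}
$$

*Proof.* Since $\tilde w^TQ(S)\tilde w=\frac Nn\|z_N\|^2$, the trace identity for $Q=Q(S)$ is the expectation of (3). It extends to all symmetric $Q$ by linearity. Summing over $n$ steps gives $\operatorname{tr}\mathcal L_n^n(Q)=\operatorname{tr}Q-b_n\operatorname{tr}(QM_n)$. Together with (8), this proves the two inequalities involving $b_nv_n$. By (7),
$$
v_n=\min_{\Phi_0=1}\ \frac Nn\sum_{k=0}^{n-1}\mathrm E\,\|z_N^{(k)}\|^2 .
$$
When $z_N=0$, a step merely moves the last vertex to position $J$. Suppose the sum vanishes. On the event $J_0=\dots=J_{n-2}=1$, which has positive probability, the list is then rotated $n-1$ times. This forces $z_N^{(0)}=\dots=z_2^{(0)}=0$. Since the deviations sum to zero, we get $\Phi_0=0$, a contradiction.

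For the upper bound, take $S^{(0)}=S^*$. Then $z_N^{(k)}=0$ for $k<n-1$. At time $n-1$, the last vertex differs from the centroid only if $-y$ has moved back in every step. By (1), the probability of this event is the product in (9), and on it $\|z_N^{(n-1)}\|^2=\frac12$. □

**Remark 4.3 (Comparison of the bounds).** All factors of the product in (9) are less than $1$, and those with $i\le N/2$ are less than $2/3$. Thus $v_n$ is exponentially small in $n$, and the $n$-step estimate cannot give a gap of order $1/n$. For small $n$, it is numerically sharper than Theorem 3.2, whose constant we have not optimized.

## 5 The models with shrinks

For completeness, we derive the other two almost sure convergence theorems of [6] from Section 2. The step types $\mathrm r,\mathrm e,\mathrm{oc},\mathrm{ic}$ have the coefficients $\alpha_\tau=1,\chi,\gamma,-\gamma$, where $\chi>1$ and $0<\gamma<1$. Such a step may now replace any vertex $x_j$, with $x_c$ the centroid of the others. A shrink (type $\mathrm s$) towards $x_j$ replaces each $x_i$ by $x_j+\sigma(x_i-x_j)$, where $0<\sigma<1$. The vertices may be reordered after each step.

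**Proposition 5.1** ([6, Theorems 5.2 and 6.2]). *Let $S^{(0)}$ be fixed, and let the types be independent with probabilities $p_\tau$.*

*(a) For any choice of the indices $j$, we have $\mathrm E\sqrt{\Phi_k}\le\mu^k\sqrt{\Phi_0}$, where $\mu=1+(\chi-1)p_{\mathrm e}-(1-\sigma)p_{\mathrm s}$.*

*(b) Suppose that in each step the type and the index $j$ are independent of each other and of the past, and that $j$ is uniform. Then $\mathrm E[\Phi_{k+1}\mid\mathcal F_k]=\vartheta_n\Phi_k$, where*
$$
\vartheta_n=\sigma^2p_{\mathrm s}+\sum_{\tau\ne\mathrm s}p_\tau\Big(1+\frac{\alpha_\tau^2-1}n\Big).
$$

*If $\mu<1$ in (a), or $\vartheta_n<1$ in (b), then almost surely all vertices converge to a common limit.*

*Proof.* A shrink multiplies $\Phi$ by $\sigma^2$ and moves the centroid by $(1-\sigma)z_j$. For the other types, Lemma 2.2 holds with $z_j$ in place of $z_N$. Taking $\alpha=0$ in (3) shows that $\frac Nn\|z_j\|^2\le\Phi$. A non-shrink step therefore multiplies $\sqrt\Phi$ by at most $\max\{1,|\alpha_\tau|\}$, and (a) follows by independence. Part (b) follows from (3), because the average of $\frac Nn\|z_j\|^2$ over $j$ is $\Phi/n$. In both cases the centroid moves by at most $(1+\chi)\sqrt{\Phi_k}$, so Lemma 2.3 applies. □

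Since $\operatorname{diam}(S)\le\sqrt{2\Phi(S)}$, these estimates also bound the expected diameter. For the standard coefficients $\chi=2$ and $\gamma=\sigma=\frac12$, the uniform model of [3] has $p_{\mathrm s}=N!\,p_{\mathrm e}>2p_{\mathrm e}$, so that $\mu<1$. For the same coefficients without shrinks, $\vartheta_n<1$ is equivalent to $p_{\mathrm{oc}}+p_{\mathrm{ic}}>4p_{\mathrm e}$.

## 6 Conclusions

Weights that decrease with the position turn the moment of inertia into a strict Lyapunov function for the insertion model. Almost sure convergence for every $n\ge2$ then follows from two one-step inequalities. The resulting mean-square rate $1-c/n$ is optimal up to the value of $c$.

We leave two questions open:

1. Does $n(1-\rho(\mathcal L_n))$ tend to $\frac12$? The values in [6, Table 1] increase to $0.475$ at $n=500$, while Corollary 4.1 only confines this quantity to $[\frac1{5000},\frac73]$.
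2. Is there a natural class of objective functions for which the deterministic method satisfies a time-averaged version of Lemma 3.1?

## References

[1] D. Aldous, P. Diaconis, Shuffling cards and stopping times, *Amer. Math. Monthly* 93 (1986) 333–348.

[2] A. Galántai, Convergence of the Nelder–Mead method, *Numer. Algorithms* 90 (2022) 1043–1072.

[3] A. Galántai, A stochastic convergence result for the Nelder–Mead simplex method, *Mathematics* 11 (2023) 1998.

[4] F. Gao, L. Han, Implementing the Nelder–Mead simplex algorithm with adaptive parameters, *Comput. Optim. Appl.* 51 (2012) 259–277.

[5] M. Grinfeld, S. Volkov, A. R. Wade, Convergence in a multidimensional randomized Keynesian beauty contest, arXiv:1301.0887 (2013).

[6] M. Gugat, The Nelder–Mead method in high dimensions: an exact moment-of-inertia identity and dimension-free almost sure convergence, Research Square preprint (2026), https://doi.org/10.21203/rs.3.rs-11605804/v1.

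[7] J. C. Lagarias, J. A. Reeds, M. H. Wright, P. E. Wright, Convergence properties of the Nelder–Mead simplex method in low dimensions, *SIAM J. Optim.* 9 (1998) 112–147.

[8] M. Malisoff, F. Mazenc, *Constructions of Strict Lyapunov Functions*, Springer, London, 2009.

[9] K. I. M. McKinnon, Convergence of the Nelder–Mead simplex method to a nonstationary point, *SIAM J. Optim.* 9 (1998) 148–158.

[10] J. A. Nelder, R. Mead, A simplex method for function minimization, *Comput. J.* 7 (1965) 308–313.
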